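\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\thmtitle}[1]{\mbox{}\textit{(#1).}}
\newcommand{\bulletend}{\unskip\hfill$\bullet$}
\newcommand{\proofend}{\unskip\hfill$\blacksquare$}
\newcommand{\relu}[1]{\left[#1\right]_+}
\newcommand{\norm}[1]{\lVert #1\rVert}
\def\real{\mathbb{R}}
\def\integer{\mathbb{Z}}
\def\one{\mathbf{1}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\s{\mathbf{s}}
\def\dd{\mathbf{d}}
\def\bx{\overline{\x}}
\def\dyn{\mathbf{F}}
\def\node{\mathcal{V}}
\def\neigh{\mathcal{N}}
\def\bneigh{\overline{\mathcal{N}}}
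\def\X{\mathcal{X}}
\def\D{\mathcal{D}}
\def\U{\mathcal{U}}
\def\ne{\mathcal{NE}}
\def\supp{\mathrm{supp}}
\def\eps{\varepsilon}

\begin{document}

\title{Steady State of a Stratified Population on a Network:\\
A Sharp $n/t$ Law for Monotone Flow Networks\\ and Polynomial Time Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stratified population on a network can have a continuum of Nash equilibria, and it can take exponentially long to approach the one that it selects. We show that this equilibrium can nevertheless be approximated in polynomial time. The key is a general decay law. In every locally Lipschitz monotone flow network with $n$ nodes and an equilibrium $\x^*$, the one-norm of the velocity at time $t$ is at most $Cn\norm{\x(0)-\x^*}_1/t$. The constant $C$ is absolute, and the order $n/t$ is optimal for this class. We show that the dynamics SSD, NBRD and NRPM of Mandal and Tallapragada belong to the class. We then use the law to reduce their evolution over exponentially long times to polynomially many implicit steps, each solved by a recent fixed point algorithm of Fan and Kim. Suppose that the payoffs can be evaluated efficiently, and that the payoff densities are bounded by $2^B$ and have slopes between $-2^B$ and $-2^{-B}$. Then, on every graph and from every rational initial state, we compute the steady state within $\eps$, and its social utility within a fraction $\eps$ of the payoff range, in time polynomial in the input size, $B$ and $1/\eps$.
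\end{abstract}

\section{Introduction}\label{sec:intro}

\IEEEPARstart{W}{hen} agents can revise their choices only along the edges of a network, the long run outcome depends on where they start and on how they revise. A planner therefore needs more than the set of equilibria. The planner needs to know which equilibrium a given initial state leads to, and what the population earns there. In this paper, we determine both to any prescribed accuracy for \emph{stratified Smith dynamics} (SSD), \emph{nodal best response dynamics} (NBRD) and \emph{network restricted payoff maximization} (NRPM). We do so by finding, up to a constant factor, how fast a monotone flow network can still be moving at time $t$.

\subsection{Literature Survey}

Population games are treated in \cite{Sandholm}, and graph constraints on revision in \cite{BOQ}. Mandal and Tallapragada introduced SSD, NBRD and NRPM in \cite{MT1} and proved convergence to the set of Nash equilibria. In \cite{MT2}, they studied graphs with a unique equilibrium and gave upper and lower bounds on the steady state social utility for general graphs. These bounds are the same for the three dynamics, and their gap is not controlled. In the $18$ node example of \cite{MT2}, the bounds are $-7.58$ and $-3.17$, while the simulated values are $-5.16$, $-5.01$ and $-4.17$. Sharper bounds and the computation of the steady state are left there as future work.

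Monotone flow networks are nonlinear compartmental systems \cite{JS} that are used, for example, to model road traffic and routing \cite{CLS,Como}. They preserve order and are nonexpansive in the one-norm. Convergence without a rate is known under various hypotheses, see \cite{JS,Mier,Como,DS}. The general quantitative result for nonexpansive systems is the $O(1/\sqrt{k})$ bound on the residual of averaged iterations \cite{BB,CSV}, which is sharp when the dimension is unrestricted \cite{BC}. For a monotone flow network with Lipschitz constant $L$, it bounds the speed by a multiple of $\sqrt{L/t}$. Bounds of order $1/t$ that do not involve $L$ are classical for convex gradient flows in Hilbert space \cite{Brezis} and for homogeneous equations of degree other than one \cite{BenC}. Monotone flow networks have neither structure in general.

Fixed points of one-norm contractions can be approximated with polynomially many queries \cite{HLSW}. Polynomial time algorithms were recently given by Fan and Kim \cite{FK} in the bit model and by Chen and Daskalakis \cite{CD} in a real arithmetic model. These algorithms find \emph{some} approximate equilibrium. They do not identify the one that a trajectory selects.

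Our proofs use several older ideas. The link between order preservation and nonexpansiveness is from \cite{CT}, and the error estimate for implicit steps is from \cite{CL}. Componentwise minima of orbit points were used in \cite{Sch} to study periods of nonexpansive maps. One of our test functions is the longest chain function familiar from increasing subsequence problems \cite{Ham}.

\subsection{Contribution}

First, we prove that a monotone flow network with $n$ nodes and an equilibrium $\x^*$ satisfies
\[
\norm{\dot\x(t)}_1\le \frac{Cn}{t}\,\norm{\x(0)-\x^*}_1,\qquad \forall t>0,
\]
with an absolute constant $C$ (Theorem~\ref{th:law}). The vector field is assumed locally Lipschitz, but the bound involves no Lipschitz constant, connectivity or homogeneity. It is attained within the class, up to the constant, for every $n\ge2$ and every $t$. The same law holds for the corresponding averaged iterations (Theorem~\ref{th:discrete}), where it improves the order $1/\sqrt k$ once $k$ is large compared with $n^2$. We are not aware of an earlier bound of this form for nonlinear monotone flow networks.

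Second, we show that the state at time $T$ of such a network, suitably normalized, can be computed within $\eps$ in time polynomial in $n$, $\log L$, $\log T$ and $1/\eps$ (Theorem~\ref{th:forward}). Here it is essential that the factor in the decay law is polynomial in $n$. This result uses the algorithm of \cite{FK} as a subroutine.

Third, under the quantitative assumptions (A2) and (A3) on the payoffs, we obtain a polynomial time approximation of the steady state of each of SSD, NBRD and NRPM on every graph. We also obtain bounds on the steady state social utility with any prescribed gap (Theorem~\ref{th:steady}).

\subsection{Organization}

Section~\ref{sec:prelim} recalls the model and states the problem. Section~\ref{sec:law} develops the decay law, and Section~\ref{sec:three} applies it to the three dynamics. Section~\ref{sec:compute} contains the algorithm. Examples are in Appendix~\ref{sec:examples} and proofs are in Appendix~\ref{sec:proofs}.

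\subsection{Notation and Definitions}

Throughout, $\norm{\cdot}$ is the one-norm, and Lipschitz constants refer to it. A map is \emph{nonexpansive} if it is $1$-Lipschitz. Vector inequalities are componentwise, as are the minimum $\x\wedge\y$ and the maximum $\x\vee\y$. We write $\one$ for the all-ones vector, $\mathbf e_i$ for the unit vectors, $\supp(\x)$ for the support of $\x$ and $\relu{y}$ for $\max\{y,0\}$. A \emph{box} is a product of closed, possibly unbounded, intervals. The integers from $a$ to $b$ form the set $[a,b]_\integer$.

\section{Preliminaries}\label{sec:prelim}

We use the model of \cite{MT1,MT2}. The choices are the nodes $\node=[1,n]_\integer$ of an undirected graph. Node $i$ has neighbor set $\neigh^i$, and $\bneigh^i:=\neigh^i\cup\{i\}$. It holds a fraction $\x_i\ge0$ of the population, and a \emph{population state} satisfies $\one^T\x=1$. The agents in stratum $y$ of node $i$ earn the \emph{payoff density} $u_i(y)$. The cumulative payoff is $p_i(y):=\int_0^yu_i$, and the \emph{social utility} is $U(\x):=\sum_ip_i(\x_i)$. Our standing assumption is slightly weaker than that of \cite{MT2}.
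\begin{itemize}
\item[\textbf{(A1)}] Each $u_i:[0,1]\to\real$ is Lipschitz and strictly decreasing.
\end{itemize}
We need to compare states of different total mass. So we set $u_i(y):=u_i(1)-(y-1)$ for $y>1$ and work on all of $\real^n_+$. This has no effect on trajectories of population states. The Nash equilibria, of any mass, form the set
\[
\ne:=\{\x\in\real^n_+ \mid u_i(\x_i)\ge u_j(\x_j),\ \forall i\in\supp(\x),\ \forall j\in\neigh^i\}.
\]
We let
\begin{equation}\label{eq:g}
g_i(\lambda):=\min\{y\ge0\mid u_i(y)\le\lambda\}.
\end{equation}
This function is continuous and nonincreasing, and it tends to $\infty$ as $\lambda\to-\infty$. If $g_i(\lambda)>0$, then $u_i(g_i(\lambda))=\lambda$.

Each of the three dynamics has the form
\begin{equation}\label{eq:dyn}
\dot\x=\dyn(\x),\qquad \dyn_i(\x)=\sum_{j\in\neigh^i}\big[\delta_{ji}(\x)-\delta_{ij}(\x)\big],
\end{equation}
with the following flows $\delta_{ij}\ge0$.
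\begin{itemize}
\item[(a)] \emph{SSD:} $\displaystyle\delta_{ij}=\int_0^{\x_i}\relu{u_j(\x_j)-u_i(y)}\mathrm dy$.
\item[(b)] \emph{NBRD:} $\delta_{ij}=\dd_{ij}$, where $(\dd_{ij})_{j\in\bneigh^i}$ maximizes $p_i(\dd_{ii})+\sum_{j\in\neigh^i}p_j(\x_j+\dd_{ij})$ subject to
\begin{equation}\label{eq:feas}
\sum_{j\in\bneigh^i}\dd_{ij}=\x_i,\qquad \dd_{ij}\ge0,\ \forall j\in\bneigh^i .
\end{equation}
\item[(c)] \emph{NRPM:} $\delta_{ij}=\dd_{ij}$, where $\dd$ maximizes $U(\z)$, with $\z_j=\sum_{i\in\bneigh^j}\dd_{ij}$, subject to \eqref{eq:feas} for all $i$. By strict concavity, the optimal $\z=\z^*(\x)$ is unique, and $\dyn(\x)=\z^*(\x)-\x$.
\end{itemize}

The decay law concerns a much larger class. The next definition is a derivative-free form of \cite[Definition~5]{Como}, with constant inflows.

\begin{definition}\label{def:mfn}\thmtitle{Monotone flow network}
Let $\dyn:\real^n_+\to\real^n$ be locally Lipschitz with $\dyn(\mathbf 0)\ge0$. We call $\dot\x=\dyn(\x)$ a monotone flow network if, whenever $\x\le\y$,
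\begin{itemize}
\item[\textbf{(M1)}] $\dyn_i(\x)\le\dyn_i(\y)$ for every $i$ with $\x_i=\y_i$;
\item[\textbf{(M2)}] $\one^T\dyn(\x)\ge\one^T\dyn(\y)$.
\end{itemize}
It is \emph{closed} if $\one^T\dyn\equiv0$. In that case, $\mathbf 0$ is an equilibrium. \bulletend
\end{definition}

The flow of such a network preserves order and is nonexpansive \cite[Theorem~6]{Como}. The discrete time counterpart is the following.

\begin{definition}\thmtitle{Compartmental map}
Let $\X\subseteq\real^n$ be a box. A map $\Phi:\X\to\real^n$ is compartmental if $\x\le\y$ implies $\Phi(\x)\le\Phi(\y)$ and $\one^T(\Phi(\y)-\Phi(\x))\le\one^T(\y-\x)$. It is \emph{closed} if $\one^T\Phi(\x)=\one^T\x$ for all $\x$. \bulletend
\end{definition}

\begin{remark}\label{rem:maps}\thmtitle{Two standard facts}
A compartmental map is nonexpansive \cite{CT}, because $\Phi(\x)$ and $\Phi(\y)$ both lie between $\Phi(\x\wedge\y)$ and $\Phi(\x\vee\y)$.

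Next, suppose a monotone flow network is $L$-Lipschitz on $\X=[0,r]^n$ and $0\le\tau\le1/L$. Then $\Phi=I+\tau\dyn$ is compartmental on $\X$. Indeed, raising $\x_j$ does not lower $\Phi_j$ since $\tau L\le1$, and it does not lower the other components by (M1). The condition on sums is (M2). Moreover, $\Phi(\x)\ge\Phi(\mathbf 0)\ge0$. \bulletend
\end{remark}

\subsection{Problem Setup}

We are given the graph, the payoffs, one of the three dynamics and a population state $\x^0=\x(0)$. We seek the \emph{steady state} $\bx:=\lim_{t\to\infty}\x(t)$ and its social utility $U(\bx)$. To speak of running time, we use a known integer $B\ge1$ and two further assumptions.
\begin{itemize}
\item[\textbf{(A2)}] For all $i$ and $y,y'\in[0,1]$, we have $|u_i(y)|\le2^B$ and $2^{-B}|y-y'|\le|u_i(y)-u_i(y')|\le2^B|y-y'|$.
\item[\textbf{(A3)}] At rational points, $u_i$ and $p_i$ can be evaluated within $2^{-b}$ in time polynomial in $B$, $b$ and the bit length of the point.
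\end{itemize}
Strictly concave quadratic payoffs with rational coefficients satisfy both, with $B$ linear in the bit length of the coefficients. The parameters may thus differ by exponentially large factors, and the population may need a time of order $2^B$ to settle (Appendix~\ref{ex:slow}).

\section{Decay of the Speed in Monotone Flow Networks}\label{sec:law}

We first work in discrete time. The idea is to follow the strata rather than the state. Every increase of a component fills some strata, which stay occupied for a while. Long stays are limited by the available mass. The main task is to limit the short ones.

\subsection{Sojourns of the Strata}\label{sec:sojourn}

In this subsection, $\Phi$ is a closed compartmental map on a box $\X\subseteq\real^n$, and $(\x^k)_{k\ge0}$ is a sequence in $\X$ with
\begin{equation}\label{eq:km}
\x^{k+1}=\Psi(\x^k),\qquad \Psi:=\tfrac12(I+\Phi).
\end{equation}
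As $\Psi$ is nonexpansive, the speed $v_k:=\norm{\x^{k+1}-\x^k}$ is nonincreasing. In each step, the total gain of the components equals their total loss, so both are at most $\nu:=v_0/2$. For integers $0\le a\le b$, let
\[
\w(a,b):=\x^a\wedge\dots\wedge\x^b,\qquad m(a,b):=\one^T\w(a,b).
\]
Thus $m(a,b)$ is the mass that stays in place from time $a$ to time $b$.

\begin{lemma}\label{lem:window}\thmtitle{Later windows retain more mass}
For $0\le a\le b$, the vector $\s(a,b):=\w(a+1,b+1)-\Psi(\w(a,b))$ satisfies
\[
\s(a,b)\ge0,\qquad \one^T\s(a,b)=m(a+1,b+1)-m(a,b).
\]
For each $p\ge0$, the sequence $a\mapsto m(a,a+p)$ is nondecreasing, and its total increase is at most $p\nu$. \bulletend
\end{lemma}

\begin{definition}\thmtitle{Sojourn}
For $i\in\node$ and $y\in\real$, the stratum $(i,y)$ is \emph{occupied} at time $k$ if $\x^k_i>y$. A \emph{sojourn} of $(i,y)$ is a maximal interval of times at which it is occupied, other than one that contains time $0$. A sojourn \emph{begins} at its first element, and its \emph{length} is its number of elements, possibly infinite. The \emph{mass} of a family of sojourns is $\sum_i\int_\real N_i(y)\,\mathrm dy$, where $N_i(y)$ is the number of sojourns of $(i,y)$ in the family. \bulletend
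\end{definition}

The sojourns that begin at a given time $k$ have mass $\sum_i[\x_i^k-\x_i^{k-1}]_+\le\nu$. Also, a stratum can be occupied only if all lower strata of its node are. Hence \emph{two sojourns at the same node are nested or disjoint}.

The averaging in \eqref{eq:km} limits the very short sojourns, in any dimension.

\begin{lemma}\label{lem:lazy}\thmtitle{Sojourns of a given length}
For each integer $\ell\ge1$, the sojourns of length $\ell$ have mass at most $2\ell\nu$. \bulletend
\end{lemma}

The next lemma is the central step, and it is where the dimension enters. By Lemma~\ref{lem:window}, the distribution of the sojourns changes only slowly under time shifts. But slightly shifted copies of an interval are neither nested nor disjoint, so they must belong to different nodes, and there are only $n$ nodes.

\begin{lemma}\label{lem:chain}\thmtitle{Sojourns of a given scale}
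Let $K$, $h$ and $T$ be positive integers such that $K$ divides $h$ and $h\le T$. The sojourns that begin in $[1,T]_\integer$ and have length in $[h,2h)$ have mass at most
\[
\nu\Big(8Kh+\frac{12\,nT}{K}\Big).
\]
\bulletend
\end{lemma}

Choosing $K$ for each scale and summing over the scales gives the following.

\begin{lemma}\label{lem:short}\thmtitle{Mass of short sojourns}
Let $T$ be a positive integer and $0<H\le T$. The sojourns that begin in $[1,T]_\integer$ and have length at most $H$ have mass at most $38\,v_0\sqrt{nTH}$. \bulletend
\end{lemma}

We prove these four lemmas in Appendix~\ref{proof:law}.

\subsection{The $n/t$ Law}

Take $H$ to be a small multiple of $T/n$. By Lemma~\ref{lem:short}, the short sojourns then account for only a small fraction of $Tv_0$. The long ones account for at most a multiple of $n$ times the distance to an equilibrium. So, as long as the speed is well above the order $n/T$, it must drop by a large factor within $T$ steps. From now on, $C:=2.4\times10^7$. We have not tried to optimize this value.

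\begin{theorem}\label{th:discrete}\thmtitle{Decay law in discrete time}
Let $\Phi$ be a compartmental map, not necessarily closed, on a box $\X\subseteq\real^n$, with a fixed point $\x^*\in\X$. Every sequence in $\X$ that satisfies \eqref{eq:km} obeys
\[
\norm{\x^{k+1}-\x^k}\le\frac{Cn}{k}\norm{\x^0-\x^*},\qquad\forall k\ge1 .
\]
\bulletend
\end{theorem}

\begin{theorem}\label{th:law}\thmtitle{Sharp decay law for monotone flow networks}
Let $\dot\x=\dyn(\x)$ be a monotone flow network on $\real^n_+$ with an equilibrium $\x^*$. Then every trajectory satisfies
\begin{equation}\label{eq:law}
\norm{\dot\x(t)}\le\frac{Cn}{t}\norm{\x(0)-\x^*},\qquad\forall t>0,
\end{equation}
and converges to an equilibrium. Conversely, for every $n\ge2$ and $t>0$, there is a closed linear monotone flow network with a trajectory such that $\norm{\x(0)}=1$ and $\norm{\dot\x(t)}\ge n/(\pi e\,t)$. \bulletend
\end{theorem}

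The upper bounds are proved in Appendix~\ref{proof:law}, and the example is in Appendix~\ref{ex:ring}.

\section{Convergence of SSD, NBRD and NRPM to a Steady State}\label{sec:three}

Although NBRD and NRPM are defined through optimization problems, Theorem~\ref{th:law} applies to all three dynamics.

\begin{lemma}\label{lem:monotone}\thmtitle{The three dynamics are monotone flow networks}
Under (A1), each of SSD, NBRD and NRPM is a closed monotone flow network, and $\dyn$ vanishes on $\ne$. Under (A2), $\dyn$ is Lipschitz on $[0,2]^n$ with constant $12n2^B$. \bulletend
\end{lemma}

To turn a small speed into a small distance, we use the following error bound.

\begin{lemma}\label{lem:error}\thmtitle{Slow states are close to Nash equilibria}
Consider SSD, NBRD or NRPM under (A1), and let $\Lambda\ge1$ be a common Lipschitz constant of the $u_i$. Let $0<\theta\le1$, and let $\x\in\real^n_+$ satisfy $\norm{\dyn(\x)}\le\theta^2$. Then
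\begin{equation}\label{eq:approx}
\x_i>\theta\ \Longrightarrow\ u_j(\x_j)\le u_i(\x_i)+\Lambda\theta,\quad\forall j\in\neigh^i .
\end{equation}
Under (A2), there is also a point $\y\in\ne$ with $\norm{\x-\y}\le3n^24^B\theta$. \bulletend
\end{lemma}

\begin{theorem}\label{th:conv}\thmtitle{Steady state and rate of convergence}
Consider SSD, NBRD or NRPM under (A1), started from a population state $\x^0$. Then $\x(t)$ converges to a single point $\bx\in\ne$, the map $\x^0\mapsto\bx$ is nonexpansive, and $\norm{\dot\x(t)}\le Cn/t$ for all $t>0$, whatever the graph and the payoffs. Under (A2),
\begin{equation}\label{eq:time}
\norm{\x(t)-\bx}\le6n^24^B\sqrt{Cn/t},\qquad\forall t\ge Cn .
\end{equation}
\bulletend
\end{theorem}

The proofs for this section are in Appendix~\ref{proof:three}.

\section{Computation of the Steady State and its Social Utility}\label{sec:compute}

By \eqref{eq:time}, it suffices to find $\x(T)$ for a time $T$ with polynomially many bits. We first do this for a general monotone flow network.

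\subsection{Fast-Forwarding a Monotone Flow Network}

We use two results from the literature. The first is a special case of the Crandall--Liggett theorem and its error estimate.

\begin{lemma}\label{lem:CL}\thmtitle{Error of implicit steps \cite{CL}}
Let $\D\subseteq\real^n$ be closed and convex, let $\Phi:\D\to\D$ be nonexpansive, and let $\dyn=L(\Phi-I)$ with $L>0$. For $\tau>0$ and $\y\in\D$, the equation $\z=\y+\tau\dyn(\z)$ has a unique solution $J_\tau(\y)\in\D$, and $J_\tau$ is nonexpansive. The solution of $\dot\x=\dyn(\x)$ with $\x(0)=\y$ satisfies
\[
\norm{\x(t)-J_{t/N}^N(\y)}\le\frac{2t\,\norm{\dyn(\y)}}{\sqrt N},\qquad\forall t>0,\ \forall N\ge1 .
\]
\bulletend
\end{lemma}

An \emph{evaluation oracle} for a map takes a dyadic point and an integer $b$, and returns the value of the map with error at most $2^{-b}$ in each component.

\begin{lemma}\label{lem:FK}\thmtitle{Fixed points in the one-norm \cite[Theorem~1]{FK}}
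Given an evaluation oracle for a nonexpansive map $\Theta:[0,1]^n\to[0,1]^n$ and $0<\eps<1$, a deterministic algorithm returns a dyadic point $\z\in[0,1]^n$ with $\norm{\Theta(\z)-\z}\le\eps$. The numbers of evaluations and of bit operations, including all bits exchanged with the oracle, are polynomial in $n$ and $\log(1/\eps)$. \bulletend
\end{lemma}

Apply Lemma~\ref{lem:CL} on an interval $[t,2t]$. By \eqref{eq:law}, the product $t\norm{\dyn(\x(t))}$ is of order $n$, however large $t$ is. So the same number of implicit steps suffices for every doubling of the time. This is Algorithm~\ref{algo:forward}.

\begin{algorithm}
\caption{\texttt{fastForward}$(\dyn,L,\x^0,T,\eps)$}\label{algo:forward}
\KwData{oracle for $\dyn$, Lipschitz constant $L$, initial state $\x^0$, time $T$, accuracy $\eps$}
\KwResult{$\y$ with $\norm{\y-\x(T)}\le\eps$}
$Q\gets\lceil\log_2(3LT/\eps)\rceil$, \quad $N\gets\lceil(6CnQ/\eps)^2\rceil$, \quad $\zeta\gets\eps/(3QN)$\\
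$\y\gets\x^0$\\
\For{$j=0,\dots,Q-1$}{
$\tau\gets2^{\,j-Q}\,T/N$\\
\For{$k=1,\dots,N$}{
$\y\gets$ a dyadic point of $[0,2]^n$ within $\zeta$ of $J_\tau(\y)$\label{stp:implicit}
}
}
\textbf{return:} $\y$
\end{algorithm}

\begin{theorem}\label{th:forward}\thmtitle{Fast-forwarding in polynomial time}
Let a monotone flow network be given by an evaluation oracle for $\dyn$ and an integer Lipschitz constant $L\ge1$ of $\dyn$ on $[0,2]^n$. Let $\x^0\in\real^n_+$ be rational. Suppose there is an equilibrium $\x^*$, which need not be known, with $\norm{\x^*}+\norm{\x^0-\x^*}\le1$. Then, for every integer $T\ge1$ and $0<\eps<1$, Algorithm~\ref{algo:forward} returns $\y$ with $\norm{\y-\x(T)}\le\eps$. It takes $O(n^2\eps^{-2}\log^3(3LT/\eps))$ implicit steps. Its numbers of evaluations and of bit operations are polynomial in $n$, $\log L$, $\log T$, $1/\eps$ and the bit length of $\x^0$. \bulletend
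\end{theorem}

The condition on $\x^*$ fixes the unit of mass. For a closed network and a population state $\x^0$, it holds with $\x^*=\mathbf 0$.

\subsection{Bounds on the Steady State Social Utility}

We measure utility against the range of payoff densities that the population can meet, namely
\begin{equation}\label{eq:W}
W:=\max_{i\in\node}u_i(0)-\lambda^0,\qquad \lambda^0:=\min_{i\in\supp(\x^0)}u_i(\x^0_i).
\end{equation}

\begin{theorem}\label{th:steady}\thmtitle{Polynomial time approximation of the steady state}
Suppose (A1)--(A3) hold. Given any graph, any one of SSD, NBRD and NRPM, a rational population state $\x^0$ and $0<\eps<1$, a deterministic algorithm computes a vector $\y$ and numbers $U_{\min}$, $U_{\max}$ such that
\[
\norm{\y-\bx}\le\eps,\qquad U_{\min}\le U(\bx)\le U_{\max},\qquad U_{\max}-U_{\min}\le\eps W .
\]
Its running time is polynomial in $n$, $B$, $1/\eps$ and the bit length of $\x^0$. \bulletend
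\end{theorem}

Both theorems are proved in Appendix~\ref{proof:compute}.

\begin{remark}\thmtitle{Deciding whether coordination helps}
The examples in \cite{MT2} show that more coordination can lower the steady state social utility. Bounds that are common to the three dynamics cannot detect this. The bounds of Theorem~\ref{th:steady} are specific to each dynamics, and they rank any two whose steady state utilities differ by more than $2\eps W$. \bulletend
\end{remark}

\section{Conclusion}

We showed that the worst case speed at time $t$ of a monotone flow network with $n$ nodes, started at unit distance from an equilibrium, has exact order $n/t$. This law allows exponentially long times to be crossed in polynomially many implicit steps. Under (A1)--(A3), it gives a polynomial time approximation of the steady state, and of its social utility, for SSD, NBRD and NRPM on every graph.

Some questions remain. Our constant $C$ is large, so the algorithm as stated is a complexity result and not yet a practical method. The factor $n$ is optimal for the whole class, but we have not shown that the three dynamics attain it. Likewise, a cost polynomial in $1/\eps$ is unavoidable in Theorem~\ref{th:forward} (Appendix~\ref{ex:oracle}), but a cost polynomial in $\log(1/\eps)$ may be possible for quadratic payoffs.

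\appendices

\section{Examples and Analysis}\label{sec:examples}

\subsection{The Order $n/t$ is Attained}\label{ex:ring}

Consider the ring $\dot\x_j=r(\x_{j-1}-\x_j)$, with indices modulo $n\ge2$ and $\x(0)=\mathbf e_1$. It is a closed linear monotone flow network. Let $\omega:=\exp(2\pi\sqrt{-1}/n)$ and $\xi:=\sum_j\omega^j\x_j$. Then $\dot\xi=r(\omega-1)\xi$ and $|\xi(0)|=1$, so
\[
\norm{\dot\x(t)}\ge|\dot\xi(t)|=2r\sin(\pi/n)\,\exp\big(-2rt\sin^2(\pi/n)\big).
\]
For a given $t$, choose $r=1/(2t\sin^2(\pi/n))$. The right side is then $1/(e\,t\sin(\pi/n))\ge n/(\pi e\,t)$. This proves the last claim of Theorem~\ref{th:law}.

\subsection{Convergence can Take Exponentially Long}\label{ex:slow}

Consider the path with nodes $1,2,3$ in this order, with $u_1(y)=u_3(y)=-y$, $u_2(y)=-2^By$ and $\x^0=\mathbf e_1$. The point $(1,2^{-B},1)$ lies in $\ne$ and dominates $\x^0$. By order preservation, $\x_2(t)\le2^{-B}$ for all $t$. Each of the three dynamics then has $\dot\x_3\le\delta_{23}\le\x_2\le2^{-B}$. The only Nash equilibrium of mass one has $\bx_3=1/(2+2^{-B})>1/3$. Hence $\norm{\x(t)-\bx}>1/6$ for all $t\le2^B/6$. A simulation with bounded step size thus needs exponentially many steps to cover the transient.

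\subsection{Dependence on the Accuracy}\label{ex:oracle}

Let $\psi$ be nondecreasing and $1$-Lipschitz, with $\psi(0)=0$. Then $\dyn(\x)=(-\x_1,\ \psi(\x_1),\ \x_1-\psi(\x_1))$ is a closed monotone flow network with $L=2$. From $\x^0=\mathbf e_1$, it gives $\x_2(1)=\int_{1/e}^1\psi(y)y^{-1}\mathrm dy$. Suppose a deterministic algorithm makes $q$ queries when $\psi(y)=y/2$. Let $Z$ consist of $0$ and the queried values of $\x_1$. The function $\psi(y)=(y+\mathrm{dist}(y,Z))/2$ is consistent with the same answers, and it changes $\x_2(1)$ by at least a constant multiple of $1/(q+1)$. So accuracy $\eps$ requires $\Omega(1/\eps)$ evaluations in the setting of Theorem~\ref{th:forward}.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Results on the Decay of the Speed}\label{proof:law}

\subsubsection{Proof of Lemma~\ref{lem:window}}
The point $\w(a,b)$ lies in the box $\X$. For $k\in[a,b]_\integer$, we have $\w(a,b)\le\x^k$ and hence $\Psi(\w(a,b))\le\x^{k+1}$. Taking the minimum over $k$ gives $\s(a,b)\ge0$. Since $\Psi$ preserves sums, $\one^T\s(a,b)=m(a+1,b+1)-m(a,b)$. So $m(a,a+p)$ is nondecreasing in $a$. It is at most $\one^T\x^a=\one^T\x^0$. The total loss in each step is at most $\nu$, so $m(0,p)\ge\one^T\x^0-p\nu$. \proofend

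\subsubsection{Proof of Lemma~\ref{lem:lazy}}
Let $a\ge1$ and $b=a+\ell-1$. The sojourns at node $i$ that equal $[a,b]_\integer$ have mass
\[
\mu_i(a):=\relu{\w_i(a,b)-\max\{\x_i^{a-1},\x_i^{b+1}\}}.
\]
Suppose $\mu_i(a)>0$. Then $\w_i(a,b)-\w_i(a-1,b)\ge\mu_i(a)$ and $\w_i(a+1,b+1)=\x_i^{b+1}=\w_i(a,b+1)$. Since $\w(a-1,b)\le\w(a,b)$ and $\Psi-\frac12I$ preserves order,
\[
\Psi_i(\w(a-1,b))+\tfrac12\mu_i(a)\le\Psi_i(\w(a,b))\le\w_i(a+1,b+1)=\w_i(a,b+1).
\]
Thus $\mu_i(a)\le2\s_i(a-1,b)$, and this also holds if $\mu_i(a)=0$. Now sum over $i$ and $a\ge1$, and apply Lemma~\ref{lem:window} with $p=\ell$. \proofend

\subsubsection{Proof of Lemma~\ref{lem:chain}}
Let $\mu$ be the mass in question, and let $\eta:=h/K$.

\emph{Step 1: a coarser time grid.} Write $\hat m(a,b):=m(a\eta,b\eta)$. A \emph{cell} is a pair of integers $(a,b)$ with $1\le a\le b$. A sojourn \emph{belongs} to this cell if the multiples of $\eta$ that it contains are exactly $a\eta,(a+1)\eta,\dots,b\eta$. The mass of the sojourns that belong to $(a,b)$ is
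\begin{equation}\label{eq:M}
M(a,b)=\hat m(a,b)-\hat m(a-1,b)-\hat m(a,b+1)+\hat m(a-1,b+1).
\end{equation}
To see this, fix $i$, and let $w_1,\dots,w_4$ be the contributions of node $i$ to the four values of $\hat m$, in the order written. The stratum $(i,y)$ has a sojourn that belongs to $(a,b)$ exactly when $\max\{w_2,w_3\}\le y<w_1$. Since $w_4=\min\{w_2,w_3\}$, this interval has length $w_1-w_2-w_3+w_4$.

Call a cell \emph{marked} if $M(a,b)>0$, $K\le b-a+1\le2K$ and $a\le\lceil T/\eta\rceil$. A sojourn with length in $[h,2h)$ contains between $K$ and $2K$ multiples of $\eta$. Hence $\mu$ is at most the sum of $M$ over the marked cells.

\emph{Step 2: chains are short.} A \emph{chain} is a sequence of marked cells that is strictly increasing in both coordinates. Suppose two cells $(a,b)$ and $(a',b')$ of a chain have $a<a'\le a+K-1$. Then $a<a'\le b<b'$. So a sojourn that belongs to the first and a sojourn that belongs to the second are neither nested nor disjoint, and they must be at different nodes. Every marked cell has a sojourn that belongs to it. Thus at most $n$ cells of a chain have their first coordinate in a given block of $K$ consecutive integers. It follows that a chain has at most
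\[
n\lceil T/h\rceil\le\Gamma:=2nT/h
\]
cells.

For $(a,b)\in\integer^2$, let $G(a,b)$ be the largest number of cells in a chain contained in $(-\infty,a]\times(-\infty,b]$. Then $0\le G\le\Gamma$, $G$ is nondecreasing in each argument, and $G(a,b)=0$ for $a\le0$. Moreover,
\begin{equation}\label{eq:G}
G(a,b)\le G(a-1,b-1)+1,\quad\text{with equality if $(a,b)$ is marked.}
\end{equation}
The inequality follows by deleting the last cell of a chain, and the equality by appending $(a,b)$ to a chain.

\emph{Step 3: a test function.} Let
\[
\chi(q):=\frac1K\relu{\min\{q,\,4K-q\}},\qquad f(a,b):=\chi(b-a+1)\,G(a,b).
\]
Then $0\le f\le2\Gamma$, and $f$ vanishes except on cells with $b-a+1<4K$. The difference $f(a,b)-f(a-1,b-1)$ is nonnegative. It is at least $1$ on marked cells, by \eqref{eq:G} and since $\chi\ge1$ on $[K,2K]$. For any integer $A>\lceil T/\eta\rceil$, summation by parts along the diagonals gives
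\begin{align}
\mu&\le\sum_{a=1}^{A}\sum_{b\ge a}\big[f(a,b)-f(a-1,b-1)\big]M(a,b)\notag\\
&=\sum_{b\ge A}f(A,b)M(A,b)-\sum_{a=1}^{A-1}\sum_{b\ge a}f(a,b)\big[M(a+1,b+1)-M(a,b)\big].\label{eq:parts}
\end{align}
The sojourns counted in $\sum_bM(A,b)$ begin at one of $\eta$ consecutive times. So the first sum in \eqref{eq:parts} is at most $2\Gamma\eta\nu$.

\emph{Step 4: the second sum.} For $0\le a\le b$, let $E(a,b):=\hat m(a+1,b+1)-\hat m(a,b)$. Lemma~\ref{lem:window} gives
\begin{equation}\label{eq:E}
E(a,b)\ge0,\qquad\sum_{a\ge0}E(a,a+p)\le p\eta\nu,\quad\forall p\ge0 .
\end{equation}
By \eqref{eq:M},
\[
M(a+1,b+1)-M(a,b)=E(a,b)-E(a-1,b)-E(a,b+1)+E(a-1,b+1).
\]
Substitute this in \eqref{eq:parts} and let $A\to\infty$. The function $f$ is bounded and supported on finitely many diagonals, so the series converges absolutely by \eqref{eq:E}. Collecting the terms that contain each $E(a,b)$, we obtain
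\[
\mu\le2\Gamma\eta\nu+\sum_{0\le a\le b}c(a,b)E(a,b),
\]
where, with $p=b-a$,
\begin{align*}
c(a,b)&=f(a+1,b)+f(a,b-1)-f(a,b)-f(a+1,b-1)\\
&=\chi(p)\big[G(a+1,b)+G(a,b-1)\big]-\chi(p+1)G(a,b)-\chi(p-1)G(a+1,b-1).
\end{align*}
Let $G_0:=G(a,b-1)$. Both $G(a,b)$ and $G(a+1,b-1)$ are at least $G_0$, and $G(a+1,b)\le G_0+1$ by \eqref{eq:G}. Therefore
\[
c(a,b)\le\chi(p)+G_0\big[2\chi(p)-\chi(p+1)-\chi(p-1)\big].
\]
The bracket equals $2/K$ at $p=2K$ and is nonpositive elsewhere. Also $0\le G_0\le\Gamma$ and $\sum_pp\chi(p)=8K^2$. With \eqref{eq:E}, we conclude that
\[
\mu\le\eta\nu\big(2\Gamma+8K^2+4\Gamma\big)=\nu\Big(8Kh+\frac{12\,nT}{K}\Big).
\]
\proofend

\subsubsection{Proof of Lemma~\ref{lem:short}}
Let $h\in\{1,2,4,\dots\}$ satisfy $h\le H$, and put $\kappa:=\sqrt{nT/h}\ge1$. We claim that the sojourns that begin in $[1,T]_\integer$ and have length in $[h,2h)$ have mass at most $22\nu h\kappa=11v_0\sqrt{nTh}$.

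If $\kappa>h$, Lemma~\ref{lem:lazy} gives the bound $2\nu\sum_{\ell=h}^{2h-1}\ell\le3\nu h^2\le3\nu h\kappa$. If $\kappa\le h$, let $K$ be the least power of two that is at least $\kappa$. Then $K$ divides $h$, and $r:=K/\kappa$ lies in $[1,2)$. Lemma~\ref{lem:chain} gives the bound $(8r+12/r)\nu h\kappa\le22\nu h\kappa$. This proves the claim.

The intervals $[h,2h)$ cover all lengths up to $H$. The sum of $\sqrt h$ over these $h$ is at most $\sqrt H/(1-2^{-1/2})$, and $11/(1-2^{-1/2})<38$. \proofend

\subsubsection{Proof of Theorem~\ref{th:discrete}}
Let $R:=\norm{\x^0-\x^*}$. By nonexpansiveness, $\norm{\x^k-\x^*}\le R$ for all $k$. Suppose first that $\Phi$ is closed. The results of Section~\ref{sec:sojourn} apply to $(\x^k)$. They also apply to $(-\x^k)$, which is generated by the closed compartmental map $\x\mapsto-\Phi(-\x)$ on $-\X$.

Call a stratum $(i,y)$ of $(\x^k)$ \emph{outer} if $y>\x^*_i$, and a stratum $(i,y)$ of $(-\x^k)$ outer if $y>-\x_i^*$. Over both sequences, the outer strata that are occupied at time $k$ have total measure $\norm{\x^k-\x^*}$. Those that become occupied or vacant between times $k-1$ and $k$ have total measure $v_{k-1}$.

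Fix an integer $T\ge1$. Let $\mu$ be the mass of the sojourns of outer strata, of both sequences, that begin in $[1,T]_\integer$. During the first $T$ steps, the measure that becomes occupied adds up to $\mu$. The measure that becomes vacant adds up to $\mu+R-\norm{\x^T-\x^*}$. Hence
\begin{equation}\label{eq:length}
Tv_T\le\sum_{k=0}^{T-1}v_k\le2\mu+R .
\end{equation}
Let $0<H\le T$. By Lemma~\ref{lem:short}, applied to both sequences, the sojourns of length at most $H$ contribute at most $76v_0\sqrt{nTH}$ to $\mu$. Each of the others contains more than $H$ times of $[1,2T]_\integer$. At each of these $2T$ times, the occupied outer strata have measure at most $R$. So the others contribute at most $2TR/H$. Taking $H=T/(456^2n)$ in \eqref{eq:length} gives
\begin{equation}\label{eq:drop}
Tv_T\le\tfrac13Tv_0+(4\cdot456^2n+1)R\le\tfrac13Tv_0+10^6nR .
\end{equation}

Now apply \eqref{eq:drop} to the sequence that starts at $\x^T$. With $\varphi(k):=kv_k$, it reads
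\[
\varphi(2T)\le\tfrac23\varphi(T)+2\cdot10^6nR .
\]
As $\varphi(1)\le2R$, induction gives $\varphi(2^j)\le6\cdot10^6nR$ for all $j\ge0$. Since $v_k$ is nonincreasing, $kv_k\le1.2\cdot10^7nR$ for all $k\ge1$.

For a general compartmental map, we add a node that represents the environment. The map
\[
(\x,y)\mapsto\big(\Phi(\x),\ y+\one^T\x-\one^T\Phi(\x)\big)
\]
is closed and compartmental on $\X\times\real$, and it fixes $(\x^*,0)$. The sequence $(\x^k,\one^T\x^0-\one^T\x^k)$ satisfies \eqref{eq:km} for this map. It starts at distance $R$ from $(\x^*,0)$, and its speed is at least that of $(\x^k)$. The closed case in dimension $n+1\le2n$ completes the proof. \proofend

\subsubsection{Proof of Theorem~\ref{th:law}}
Let $R:=\norm{\x(0)-\x^*}$ and $\X:=[0,\norm{\x^*}+R]^n$, and let $L$ be a Lipschitz constant of $\dyn$ on $\X$. Fix $t>0$ and a positive integer $k\ge2Lt$. By Remark~\ref{rem:maps}, $\Phi:=I+(2t/k)\dyn$ is compartmental and nonnegative on $\X$, and it fixes $\x^*$. The iteration \eqref{eq:km} from $\x^0=\x(0)$ is Euler's method with step $t/k$. Its iterates are nonnegative and stay within $R$ of $\x^*$, so they stay in $\X$. Theorem~\ref{th:discrete} gives
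\[
\frac tk\norm{\dyn(\x^k)}\le\frac{CnR}{k}.
\]
As $k\to\infty$, the Euler iterate $\x^k$ tends to $\x(t)$. This proves \eqref{eq:law}.

The trajectory is bounded, so it has a limit point. By \eqref{eq:law}, this point is an equilibrium. The distance to an equilibrium is nonincreasing, so the trajectory converges to it. The converse statement is proved in Appendix~\ref{ex:ring}. \proofend

\subsection{Proof of Results on Convergence to a Steady State}\label{proof:three}

\subsubsection{Proof of Lemma~\ref{lem:monotone}}
In all three cases, $\one^T\dyn\equiv0$ and $\dyn(\mathbf 0)=\mathbf 0$. We check (M1), the Lipschitz property and the vanishing on $\ne$.

\emph{SSD.} The flow $\delta_{ij}$ is locally Lipschitz, nondecreasing in $\x_i$ and nonincreasing in $\x_j$. This gives (M1). Under (A2), its Lipschitz constants on $[0,2]^n$ are at most $4\cdot2^B$ in $\x_i$ and $2\cdot2^B$ in $\x_j$. Each node has fewer than $n$ neighbors, and each flow enters two components of $\dyn$. So $\dyn$ has Lipschitz constant at most $12n2^B$ there. If $\x\in\ne$ and $\x_i>0$, then $u_i(y)\ge u_i(\x_i)\ge u_j(\x_j)$ for $y\le\x_i$ and $j\in\neigh^i$. Hence all flows vanish.

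\emph{NBRD.} By the KKT conditions, the unique optimizer for node $i$ is
\begin{equation}\label{eq:kkt}
\dd_{ii}=g_i(\lambda),\qquad \dd_{ij}=\relu{g_j(\lambda)-\x_j},\quad\forall j\in\neigh^i,
\end{equation}
where $\lambda$ is any number for which these quantities add up to $\x_i$. Raise one component $\x_k$ by $r>0$. At the old $\lambda$, the sum in \eqref{eq:kkt} is now at most the new $\x_i$. So the new $\lambda$ can be chosen no larger than the old one. Hence no $\dd_{ij}$ decreases, except those with $j=k$ and $i\in\neigh^k$, and these decrease by at most $r$.

Since $\dyn_j=\sum_{i\in\bneigh^j}\dd_{ij}-\x_j$, no $\dyn_j$ with $j\neq k$ decreases, and $\dyn_k$ decreases by at most $nr$. This proves (M1). As $\one^T\dyn\equiv0$, it also shows that $\dyn$ is $2n$-Lipschitz. If $\x\in\ne$ and $\x_i>0$, then $\lambda=u_i(\x_i)$ in \eqref{eq:kkt} gives $\dd_{ii}=\x_i$ and no outflow.

\emph{NRPM.} By concavity, a feasible pair $(\z,\dd)$ is optimal if and only if
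\begin{equation}\label{eq:nrpm}
\dd_{ij}>0\ \Longrightarrow\ u_j(\z_j)=\max_{k\in\bneigh^i}u_k(\z_k).
\end{equation}
If $\x\in\ne$, this holds with $\dd_{ii}=\x_i$ for all $i$, so $\dyn(\x)=\mathbf 0$.

Now let $\x\le\x'$, with optimal pairs $(\z,\dd)$ and $(\z',\dd')$. Suppose that $\U:=\{j\mid\z_j>\z'_j\}$ is not empty. Let $\mathcal I$ be the set of nodes $i$ with $\dd_{ij}>0$ for some $j\in\U$. For such $i$ and $j$, and any $k\in\bneigh^i\setminus\U$,
\[
u_k(\z'_k)\le u_k(\z_k)\le u_j(\z_j)<u_j(\z'_j).
\]
So $\dd'_{ik}=0$ by \eqref{eq:nrpm}, that is, $\dd'$ sends all of $\x'_i$ into $\U$. Therefore
\[
\sum_{j\in\U}\z'_j\ge\sum_{i\in\mathcal I}\x'_i\ge\sum_{i\in\mathcal I}\x_i\ge\sum_{j\in\U}\z_j ,
\]
which contradicts the definition of $\U$. Thus $\z^*$ preserves order, and (M1) follows. It also preserves sums, so it is nonexpansive by Remark~\ref{rem:maps}. Hence $\dyn$ is $2$-Lipschitz. \proofend

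\subsubsection{Proof of Lemma~\ref{lem:error}}
Suppose \eqref{eq:approx} fails, so that $\x_i>\theta$ and $u_j(\x_j)>u_i(\x_i)+\Lambda\theta$ for some $j\in\neigh^i$.

Under SSD and NBRD, $\delta_{kl}>0$ implies $u_l(\x_l)>u_k(\x_k)$. For SSD this is immediate. For NBRD, \eqref{eq:kkt} gives $u_l(\x_l)>\lambda\ge u_k(\dd_{kk})\ge u_k(\x_k)$. So no flow leaves the set $\U:=\{k\mid u_k(\x_k)>u_i(\x_i)\}$, and all flow out of $i$ enters it. Hence
\begin{equation}\label{eq:out}
\sum_{k\in\neigh^i}\delta_{ik}\le\sum_{k\in\U}\dyn_k(\x)\le\tfrac12\norm{\dyn(\x)}\le\tfrac12\theta^2 .
\end{equation}
For SSD, $\delta_{ij}>\int_0^\theta(\Lambda\theta-\Lambda r)\,\mathrm dr\ge\theta^2/2$, which contradicts \eqref{eq:out}. For NBRD, \eqref{eq:out} gives $\dd_{ij}\le\theta/2$ and $\dd_{ii}\ge\x_i-\theta/2>0$. Then \eqref{eq:kkt} gives $u_j(\x_j+\dd_{ij})\le u_i(\dd_{ii})$. So $u_j(\x_j)\le u_i(\x_i)+\Lambda\theta$, again a contradiction.

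For NRPM, let $\z:=\z^*(\x)$. Since $\norm{\z-\x}\le\theta$, the set $\U:=\{k\mid u_k(\z_k)>u_i(\z_i)\}$ contains $j$. By \eqref{eq:nrpm}, every node of $\U\cup\{i\}$ sends all its mass into $\U$. Hence $\x_i\le\sum_{k\in\U}(\z_k-\x_k)\le\theta$, a contradiction. This proves \eqref{eq:approx}.

Now assume (A2) and take $\Lambda=2^B$. Let $\mathcal P:=\{i\mid\x_i>\theta\}$. Let $\x'$ agree with $\x$ on $\mathcal P$ and vanish elsewhere, so that $\norm{\x-\x'}\le n\theta$. By \eqref{eq:approx},
\[
u_j(\x'_j)\le u_i(\x'_i)+2\Lambda\theta,\qquad\forall i\in\mathcal P,\ \forall j\in\neigh^i .
\]
Say that $j$ is reachable from $i$ if there is a walk from $i$ to $j$, possibly of length zero, whose nodes other than the last lie in $\mathcal P$. Let $\lambda_i$ be the largest value of $u_j(\x_j')$ over the nodes $j$ reachable from $i$. Then
\[
u_i(\x'_i)\le\lambda_i\le u_i(\x'_i)+2n\Lambda\theta,\ \ \forall i\in\node,\qquad\lambda_j\le\lambda_i,\ \ \forall i\in\mathcal P,\ \forall j\in\neigh^i .
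\]
Set $\y_i:=g_i(\lambda_i)\le\x'_i$. If $\y_i>0$, then $i\in\mathcal P$, and $u_j(\y_j)\le\lambda_j\le\lambda_i=u_i(\y_i)$ for all $j\in\neigh^i$. So $\y\in\ne$. Finally,
\[
2^{-B}(\x'_i-\y_i)\le u_i(\y_i)-u_i(\x_i')\le2n\Lambda\theta .
\]
Summing over $i$ gives $\norm{\x-\y}\le n\theta+2n^24^B\theta\le3n^24^B\theta$. \proofend

\subsubsection{Proof of Theorem~\ref{th:conv}}
By Lemma~\ref{lem:monotone}, Theorem~\ref{th:law} applies with $\x^*=\mathbf 0$. It gives the bound on the speed and convergence to a point $\bx$ with $\dyn(\bx)=\mathbf 0$. Letting $\theta\to0$ in \eqref{eq:approx} shows that $\bx\in\ne$. The map $\x^0\mapsto\bx$ is a pointwise limit of nonexpansive maps, so it is nonexpansive.

For $t\ge Cn$, apply Lemma~\ref{lem:error} to $\x(t)$ with $\theta=\sqrt{Cn/t}$. The resulting $\y\in\ne$ is an equilibrium, so $\norm{\bx-\y}\le\norm{\x(t)-\y}$. The triangle inequality gives \eqref{eq:time}. \proofend

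\subsection{Proof of Results on Computation}\label{proof:compute}

In both proofs, we may assume that $\eps$ is a power of two.

\subsubsection{Proof of Theorem~\ref{th:forward}}
Let $R:=\norm{\x^0-\x^*}\le1$ and
\[
\D:=\{\y\in\real^n_+\mid\norm{\y-\x^*}\le R+1\}\subseteq[0,2]^n .
\]
By Remark~\ref{rem:maps}, $\Phi:=I+\dyn/L$ is nonexpansive and nonnegative on $[0,2]^n$. It fixes $\x^*$, so it maps $\D$ into itself, and Lemma~\ref{lem:CL} applies. Each $J_\tau$ fixes $\x^*$. So an execution of Step~\ref{stp:implicit} increases the distance to $\x^*$ by at most $\zeta$. Since $QN\zeta<1$, all computed points lie in $\D$.

\emph{Accuracy.} Let $t_j:=2^{j-Q}T$. Let $\eps_j$ be the distance from $\x(t_j)$ to the value of $\y$ after $j$ passes of the outer loop. Along the trajectory, $\norm{\dyn(\x(t))}\le LR\le L$. So $\eps_0\le Lt_0\le\eps/3$. The pass with index $j$ takes $N$ steps of size $t_j/N$, and $t_{j+1}=2t_j$. Nonexpansiveness of $J_\tau$, Lemma~\ref{lem:CL} started at $\x(t_j)$, and \eqref{eq:law} give
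\[
\eps_{j+1}\le\eps_j+N\zeta+\frac{2t_j\norm{\dyn(\x(t_j))}}{\sqrt N}\le\eps_j+N\zeta+\frac{2Cn}{\sqrt N}\le\eps_j+\frac{2\eps}{3Q}.
\]
Thus $\eps_Q\le\eps$. The number of implicit steps is $QN=O(n^2Q^3/\eps^2)$.

\emph{Cost of one step.} Let $\gamma:=1/(1+\tau L)$. The equation $\z=\y+\tau\dyn(\z)$ is equivalent to $\z=\gamma\y+(1-\gamma)\Phi(\z)$. Hence $J_\tau(\y)$ is the fixed point of
\[
\Theta(\z):=\big(\gamma\y+(1-\gamma)\Phi(\z)\big)\wedge(2\cdot\one),
\]
which maps $[0,2]^n$ into itself with Lipschitz constant $1-\gamma$. In particular, $\norm{\z-J_\tau(\y)}\le\norm{\Theta(\z)-\z}/\gamma$ for every $\z\in[0,2]^n$. An evaluation of $\Theta$ needs one evaluation of $\dyn$. After rescaling the cube, Lemma~\ref{lem:FK} therefore carries out Step~\ref{stp:implicit} at a cost polynomial in $n$, $\log(1/(\gamma\zeta))$ and the bit lengths of $\y$ and $\gamma$. Here $1/\gamma\le1+LT$. The bit length of the output is polynomial in $n$ and $\log(1/(\gamma\zeta))$ alone, so bit lengths do not accumulate from step to step. \proofend

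\subsubsection{Proof of Theorem~\ref{th:steady}}
\emph{Evaluation of $\dyn$.} We use the standard fact that a Lipschitz concave function, given by an evaluation oracle, can be maximized over a product of rational simplices in polynomial time, with a cost polynomial in the logarithms of the Lipschitz constant and of the inverse accuracy \cite{GLS}. Since $u_i$ is decreasing,
\begin{equation}\label{eq:conj}
\int_0^{r}\relu{u_i(y)-\lambda}\mathrm dy=\max_{0\le y\le r}\big(p_i(y)-\lambda y\big).
\end{equation}
For SSD, $\delta_{ij}$ equals this expression plus $\lambda r-p_i(r)$, at $r=\x_i$ and $\lambda=u_j(\x_j)$. For NBRD and NRPM, the feasible sets are products of simplices. By (A2), the objectives are $2^{-B}$-strongly concave in $(\dd_{ij})_j$ and in $\z$, respectively. So a feasible point that is optimal within $\beta$ has these variables within Euclidean distance $\sqrt{2^{B+1}\beta}$ of their optimal values. Thus, by (A3), $\dyn$ has a polynomial time evaluation oracle on $[0,2]^n$ in all three cases.

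\emph{The steady state.} Let $T:=\lceil Cn(96n^24^B/\eps)^2\rceil$. By \eqref{eq:time}, $\norm{\x(T)-\bx}\le\eps/16$. Apply Theorem~\ref{th:forward} with $\x^*=\mathbf 0$, $L=12n2^B$ and accuracy $\eps/16$. It returns $\y\in[0,2]^n$ with $\norm{\y-\bx}\le\eps/8$. Both $\log L$ and $\log T$ are $O(B+\log(n/\eps))$, so the running time is polynomial.

\emph{The social utility.} The vector $(g_i(\lambda^0))_{i\in\node}$ lies in $\ne$ by \eqref{eq:g}, and it dominates $\x^0$ by \eqref{eq:W}. By order preservation, it also dominates $\bx$. Hence $u_i\ge\lambda^0$ on $[0,\bx_i)$ for each $i$. As $\one^T\bx=1$, it follows that $U(\bx)=\widetilde U(\bx)$, where
\[
\widetilde U(\z):=\lambda^0+\sum_{i\in\node}\int_0^{\z_i}\relu{u_i(y)-\lambda^0}\mathrm dy .
\]
The function $\widetilde U$ is $W$-Lipschitz on $\real^n_+$, so $|\widetilde U(\y)-U(\bx)|\le\eps W/8$.

Some $\x^0_i$ is at least $1/n$, so $W\ge2^{-B}/n$ by (A2). Using \eqref{eq:conj}, we can therefore compute in polynomial time rational numbers $\widehat U$ and $\widehat W$ with $|\widehat U-\widetilde U(\y)|\le\eps W/8$ and $W/2\le\widehat W\le W$. Then $|\widehat U-U(\bx)|\le\eps W/4\le\eps\widehat W/2$. The numbers $U_{\min}:=\widehat U-\eps\widehat W/2$ and $U_{\max}:=\widehat U+\eps\widehat W/2$ have the required properties. \proofend

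\end{document}
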